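# Precision gains from transporting cumulative incidences or cause-specific hazards in randomized controlled trials with external controls

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls can sharpen the analysis of a trial with competing risks without sharing its whole outcome distribution. They may be assumed to share either the cause-specific hazard of the event of interest or its cumulative incidence function. In this work, we ask which assumption buys more precision. We derive the semiparametric efficiency bound under the second assumption. Where both hold, the ratio of its variance reduction to that under the first lies between $\eta$ and $\eta^{-2}$, where $\eta$ is the limit of the Kaplan–Meier estimator divided by one minus the cumulative incidence. Both constants are sharp, and neither depends on censoring or sample sizes. Transporting the cumulative incidence is at least as efficient for all event time distributions if and only if the external share of the control risk set never more than doubles. Although the two reductions are often almost equal, no regular asymptotically linear estimator gains under both assumptions at once. The assumptions also differ in robustness. With continuous covariates and known sampling and censoring mechanisms, confidence limits that are valid without outcome models can realize the whole gain from a shared cumulative incidence, and none of the gain from a shared hazard.

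## 1 Introduction

Randomized controlled trials (RCTs) with time-to-event outcomes are expensive, and hybrid designs reduce their cost by adding external subjects to the control arm. The price is an assumption linking the two groups of controls. With competing risks, one may not wish to assume that the groups agree on every type of event. It is then necessary to say what agreement on the event of interest means. The cause-specific hazard and the cumulative incidence function, or subdistribution, give two different answers.

Su et al. (2025) take the first answer. They obtain the efficiency bound under a transportable conditional cause-specific hazard, an explicit variance reduction, and an efficient estimator. In their Supplementary Material §S5, they list transportability of the subdistribution among weaker alternatives and question its interpretation. They also anticipate little gain if it holds at only one time point. No bound is derived for these alternatives.

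In this work, we determine how the two assumptions compare in precision. Our main result is a sharp two-sided inequality between their variance reductions, valid under any censoring. Its constants depend only on the familiar discrepancy between one minus the Kaplan–Meier estimator and the cumulative incidence (Gooley et al., 1999). We then characterize the designs in which the subdistribution is always at least as informative. These include every design in which external subjects form at least half of the control risk set. In such designs, agreement at a single time point already yields at least $8/9$ of the gain from sharing the entire outcome distribution. Finally, we show that only the gain from the subdistribution survives when the outcome distribution is left unmodeled.

General efficiency theory for data fusion covers shared conditional distributions of observed variables (Li and Luedtke, 2023), shared conditional means (Li et al., 2023), and shared conditional functionals with values in a Euclidean space (Xu et al., 2026). Agreement at one time point is a restriction of the last type, and our bound for that case is the corresponding inverse-variance formula. Gao et al. (2024) use weights of this kind for survival outcomes. Agreement of an entire subdistribution is infinite-dimensional at each covariate value, and under censoring it is not a factor of the likelihood.

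A related line of work concerns inference on the subdistribution scale. Gray (1988) pools cumulative incidence estimators with time-varying weights. Mao and Lin (2017) and Scheike et al. (2023) study efficient estimation in regression models such as that of Fine and Gray (1999), and the latter also arrive at integral equations. To our knowledge, the information carried by the two scales has not been compared.

## 2 Identifiability of the causal cumulative incidence

We use the setting of Su et al. (2025). A subject belongs to the RCT ($D=1$) or to the external population ($D=0$). The subject has Euclidean baseline covariates $X$ and treatment $A$, with $A=0$ whenever $D=0$. The event time is $T$, and the event is either of interest ($J=1$) or competing ($J=2$). With censoring time $C$ and horizon $\tau$, put $\tilde T=T\wedge C\wedge\tau$ and $\tilde J=J\,I(T\le C\wedge\tau)$. We observe $n$ independent copies of $O=(\tilde T,\tilde J,A,X,D)\sim P$.

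Write $\alpha=\mathrm{pr}(D=1)$, $\pi(x)=\mathrm{pr}(D=1\mid X=x)$ and $e(x)=\mathrm{pr}(A=0\mid X=x,D=1)$. In terms of potential outcomes, the target parameter is
$$\theta=\mathrm{pr}\{T(0)\le\tau,\ J(0)=1\mid D=1\}.$$
External controls do not affect the bound for the treated arm, so the variance reductions below also apply to the cumulative incidence difference. Two assumptions are in force throughout.

**Assumption 1** (Identification). (i) $(T,J)=\{T(A),J(A)\}$; (ii) $\{T(0),J(0)\}$ is independent of $A$ given $(X,D=1)$; (iii) $(T,J)$ is independent of $C$ given $(A,X,D)$.

**Assumption 2** (Regularity). The functions $\pi$ and $e$ are bounded away from $0$ and $1$. The conditional hazards of both events and of censoring exist and are uniformly bounded on $[0,\tau]$.

Let $I_1=D(1-A)$ and $I_0=1-D$ indicate the two groups of controls. Given $X=x$ and $I_d=1$, denote the cause $j$ hazard by $\lambda_{dj}$ and its integral by $\Lambda_{dj}$. The event-free survival function is $S_d=\exp(-\Lambda_{d1}-\Lambda_{d2})$, the subdensity is $f_{dj}=S_d\lambda_{dj}$, and the subdistribution is $F_{dj}(t)=\int_0^tf_{dj}$. We suppress $x$, and integrals without limits are over $[0,\tau]$. Under the assumptions, these functions are identified and
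$$\theta=E\{F_{11}(\tau\mid X)\mid D=1\}.$$

With $S_d^c$ the survival function of the censoring time, the design enters through
$$g_1=\pi eS_1^c,\qquad g_0=(1-\pi)S_0^c,\qquad w=\frac{g_0}{g_0+g_1},\qquad c=\frac{g_0g_1}{g_0+g_1}.$$
When $S_0=S_1$, the weight $w(t)$ is the external share of the controls at risk at time $t$.

## 3 Semiparametric theory for cumulative incidence

### 3.1 Transportability of the subdistribution of the event of interest

We consider four models, each defined by a restriction imposed at every $x$.

| Model | Shared object | Restriction |
|---|---|---|
| $\mathcal P_H$ | cause-specific hazard | $\lambda_{11}=\lambda_{01}$ |
| $\mathcal P_F$ | subdistribution | $F_{11}=F_{01}$ |
| $\mathcal P_\tau$ | risk at the horizon | $F_{11}(\tau)=F_{01}(\tau)$ |
| $\mathcal P_J$ | joint distribution | $\lambda_{11}=\lambda_{01}$ and $\lambda_{12}=\lambda_{02}$ |

The model of Su et al. (2025) is $\mathcal P_H$. Neither $\mathcal P_H$ nor $\mathcal P_F$ contains the other. If a distribution with $\lambda_{11}>0$ lies in both, then $S_0=f_{01}/\lambda_{01}=S_1$, so it lies in $\mathcal P_J$. Hence $\mathcal P_J$ is where two analysts making the two different assumptions are both right, and where their precision can be compared directly.

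### 3.2 Semiparametric efficiency bound

Let $N_j(t)=I(\tilde T\le t,\tilde J=j)$, $Y(t)=I(\tilde T\ge t)$ and $dM_{dj}=dN_j-Y\lambda_{dj}\,dt$. For a bounded function $v(t\mid x)$, define
$$m_d[v](t)=\frac1{S_d(t)}\int_t^\tau vf_{d1},\qquad 
\Gamma_d[v]=I_d\int\frac{(v-m_d[v])\,dM_{d1}-m_d[v]\,dM_{d2}}{g_d}.$$
The function $r=m_1[1]$ is the remaining risk of the event of interest for an event-free RCT control. The covariance of $\Gamma_d[u]$ and $\Gamma_d[v]$ given $X$ is
$$Q_d(u,v)=\int\frac{(u-m_d[u])(v-m_d[v])f_{d1}+m_d[u]\,m_d[v]\,f_{d2}}{g_d},$$
and we write $Q_d(v)=Q_d(v,v)$. Put
$$\varphi_u=\frac{\pi(X)}{\alpha}\big(\Gamma_1[1-u]+\Gamma_0[u]\big)+\frac D\alpha\{F_{11}(\tau\mid X)-\theta\}.$$
Without transportability, the efficient influence function is $\varphi_0$ (Rytgaard et al., 2023; Su et al., 2025).

In each of the four models, the efficiency bound has the form
$$E\varphi_0^2-\alpha^{-2}E\{\pi^2(X)\,G(X)\}.$$
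We call $G$ the *gain*. Corollary 1 of Su et al. (2025) gives the gain in $\mathcal P_H$, and pooling both hazards gives the gain in $\mathcal P_J$:
$$G_H=\int\frac{g_0S_0}{g_0S_0+g_1S_1}\,\frac{(1-r)^2f_{11}}{g_1},\qquad 
G_J=\int w\,\frac{(1-r)^2f_{11}+r^2f_{12}}{g_1}.\tag{1}$$

Let $\nu_d$ be the measure on $[0,\tau]$ with $\nu_d([0,t])=1/g_d(t)$, which has an atom at zero. Put $(B_dv)(t)=\int_{[0,t]}m_d[v]\,d\nu_d$, and consider the equation
$$u=w+c\,\{B_0u-B_1(1-u)\}.\tag{2}$$

**Lemma 1** (Semiparametric efficiency bounds). *Equation (2) has a unique bounded solution $u^*$. It takes values in $(0,1)$, and iteration of (2) converges to it uniformly at a geometric rate. The efficient influence function of $\theta$ at $P\in\mathcal P_F$ is $\varphi_{u^*}$, and the gain is*
$$G_F=\max_u\{2Q_1(1,u)-Q_1(u)-Q_0(u)\}.\tag{3}$$
*At $P\in\mathcal P_\tau$, the gain in that model is $G_\tau=Q_1(1)^2/\{Q_0(1)+Q_1(1)\}$, with $0/0=0$.*

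In words, the efficient procedure averages the increments of the two cumulative incidence estimators, giving weight $u^*(t)$ to the external one. The leading term $w$ in (2) is the weight of Gray (1988), and it solves (2) when there is no censoring.

### 3.3 Comparison of the variance reductions

The gain $G_F$ is defined implicitly and depends on both censoring distributions. Nevertheless, its ratio to $G_H$ is controlled by the single number
$$\eta=\frac{\exp\{-\Lambda_{11}(\tau)\}}{1-F_{11}(\tau)}\in(0,1].$$
The numerator is the limit of the Kaplan–Meier estimator that treats competing events as censored. The denominator is the actual probability of avoiding the event of interest.

**Theorem 1** (Sharp comparison). *At every $P\in\mathcal P_J$ and every $x$,*
$$\eta\,G_H\ \le\ G_F\ \le\ \eta^{-2}\,G_H.$$
*For any prescribed values of $\eta$ and $F_{11}(\tau)$ in $(0,1)$, the infimum of $G_F/G_H$ over $\mathcal P_J$ is $\eta$ and the supremum is $\eta^{-2}$.*

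The total variance reductions obey the same inequalities with $\inf_x\eta(x)$. The two risks alone give a bound on $\eta$. Indeed, $d\Lambda_{12}\ge dF_{12}/(1-F_{12})$ implies $\exp(-\Lambda_{11})\ge S_1/(1-F_{12})$, and hence
$$1-\eta\le\frac{F_{11}(\tau)}{1-F_{11}(\tau)}\cdot\frac{F_{12}(\tau)}{1-F_{12}(\tau)}.\tag{4}$$
The gains are therefore close whenever the product of the odds of the two events is small.

Which gain is larger depends on the drift of the external share over time,
$$\delta=\sup_{0\le s<t\le\tau}\left|\frac{w(t)}{w(s)}-1\right|.$$

**Theorem 2** (Doubling criterion). *At every $P\in\mathcal P_J$ and every $x$,*
$$0\le G_J-G_F\le\delta^2\,(G_J-G_H).$$
*For each design $(g_0,g_1)$, the constant $\delta^2$ is the smallest one valid for all event hazards. Consequently, $G_F\ge G_H$ for all event hazards if and only if $w(t)\le2w(s)$ for all $s<t$.*

The criterion holds if $w\ge1/2$ throughout. It also holds if the censoring hazard is at least as high externally as in the RCT, since $w$ is then nonincreasing.

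When the competing hazards differ, the two gains move in opposite directions. Poorer external survival lowers $G_H$ but raises $G_F$. This extends the comparison beyond $\mathcal P_J$.

**Corollary 1.** *Let $P\in\mathcal P_H$ and $P'\in\mathcal P_F$ have the same design and the same event hazards among RCT controls. If $S_0\le S_1$ under both, then $G_F(P')\ge\eta\,G_H(P)$, and $G_F(P')\ge G_H(P)$ when $\delta\le1$. If $S_0\ge S_1$ under both, then $G_F(P')\le\eta^{-2}G_H(P)$.*

Most of the gain is often available from a single time point. Let $w_-$ and $w_+$ be the minimum and maximum of $w$ on $[0,\tau]$.

**Proposition 1** (One time point). *At every $P\in\mathcal P_J$ and every $x$,*
$$G_\tau\ge\frac{4w_-w_+}{(w_-+w_+)^2}\,G_J.$$

The factor is at least $8/9$ when $w\ge1/2$. With equal censoring distributions it is one, so that $G_\tau=G_F=G_J\ge G_H$. Agreement of one number per covariate value is then worth at least as much as agreement of a whole hazard function.

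Since the two gains are so close, one might hope to borrow without deciding between the assumptions.

**Proposition 2** (No common gain). *Let $P\in\mathcal P_J$ have $\lambda_{12}$ bounded away from zero. An asymptotically linear estimator of $\theta$ that is regular at $P$ in both $\mathcal P_H$ and $\mathcal P_F$ has the RCT-only influence function $\varphi_0$.*

### 3.4 Estimation

We use cross-fitting (Chernozhukov et al., 2018) with a fixed number of folds of asymptotically equal size. Each observation is evaluated with nuisance estimates from the other folds.

**Assumption 3** (Nuisance estimators). The estimates $\hat\pi,\hat e,\hat S_d^c,\hat f_{dj}$ are those of a distribution in $\mathcal P_F$ that satisfies Assumption 2 with nonrandom constants not depending on $n$.

Let $\hat u$ solve the plug-in version of (2). We propose
$$\hat\theta=\frac{\sum_i\hat\ell(O_i)}{\sum_iD_i},\qquad 
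\hat\ell=\hat\pi(X)\big(\hat\Gamma_1[1-\hat u]+\hat\Gamma_0[\hat u]\big)+D\hat F_{11}(\tau\mid X).$$
With $\|\cdot\|$ the $L_2(P)$-norm, define the following errors, each maximized over folds:
$$\epsilon_1^g=\|\hat e-e\|+\big\|\sup_t|\hat S_1^c-S_1^c|\big\|,\qquad
\epsilon_0^g=\|\hat\pi-\pi\|+\big\|\sup_t|\hat S_0^c-S_0^c|\big\|,$$
$$\epsilon_d^f=\Big\|\sum_j\int|\hat f_{dj}-f_{dj}|\Big\|.$$

**Theorem 3** (Asymptotic behavior). *Let $P\in\mathcal P_F$ and suppose Assumption 3 holds. Then*
$$\hat\theta-\theta=O_P\big(n^{-1/2}+\epsilon_1^g\epsilon_1^f+\epsilon_0^g\epsilon_0^f\big).$$
*If the four errors are $o_P(1)$ and the two products are $o_P(n^{-1/2})$, then $\hat\theta-\theta=n^{-1}\sum_i\varphi_{u^*}(O_i)+o_P(n^{-1/2})$.*

In particular, a known design makes $\hat\theta$ root-$n$ consistent even if every outcome model is wrong. By contrast, each of the three consistency conditions of Su et al. (2025) involves a correctly estimated event hazard. The next result shows that some restriction on the event hazards is unavoidable in their model if a gain is to be uniformly valid.

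Fix $P$, and call a distribution *compatible* if it differs from $P$ only in the event hazards of the controls. Thus the law of $(X,D,A)$ and the censoring hazards are known. Let $\Phi$ be the standard normal distribution function, and fix $z>0$. Lower confidence limits $\underline\theta_n$, which may depend on $P$, are *honest* over a class $\mathcal C$ if
$$\liminf_n\ \inf_{P'\in\mathcal C}\ \mathrm{pr}_{P'}\{\underline\theta_n\le\theta(P')\}\ge\Phi(z).$$
Put $V=\alpha^{-2}E\{\pi^2Q_1(1)\}$ and $V_F=V-\alpha^{-2}E(\pi^2G_F)$. These are the RCT-only bound and the bound in $\mathcal P_F$, without the common term due to sampling of covariates.

**Theorem 4** (Gain without outcome models). *Suppose the event hazards of the controls under $P$ are bounded away from zero.*

*(i) If $P\in\mathcal P_F$, then $0<V_F<V$. There are limits, honest over all compatible members of $\mathcal P_F$, such that for every $\Delta>0$,*
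$$\mathrm{pr}_P\{\underline\theta_n>\theta-\Delta n^{-1/2}\}\to\Phi(\Delta V_F^{-1/2}-z).$$

*(ii) Let $P\in\mathcal P_H$, let the law of $X$ have no atoms, and let $\kappa>0$. Suppose the limits are honest over the compatible members of $\mathcal P_H$ whose hazards are uniformly within $\kappa$ of those of $P$. Then for every $\Delta>0$,*
$$\limsup_n\mathrm{pr}_P\{\underline\theta_n>\theta-\Delta n^{-1/2}\}\le\Phi(\Delta V^{-1/2}-z).$$
*This value is attained without using any external outcome.*

The reason is that a shared subdistribution is preserved when covariate strata are merged with common weights, whereas a shared hazard is not. The proof of (ii) combines the selection effect of frailty (Aalen, 1988) with a mixture over fine strata in the manner of Robins and Ritov (1997). It does not conflict with the efficiency result of Su et al. (2025), which imposes convergence conditions on the hazard estimators.

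## 4 Numerical example

We evaluate the bounds for a single covariate stratum. Its risks are set to the control risks reported by Su et al. (2025), first for SUSTAIN-6 at week 104 and then for their simulation at $t=2$.

For constant hazards, put $s=S_1(\tau)$ and $q=F_{11}(\tau)/(1-s)$. Then $\eta=s^q/\{1-F_{11}(\tau)\}$ and $r=q(1-s/S_1)$. Without censoring, $G_F=G_J$, and (1) gives
$$\frac{G_H}{G_F}=1-\frac{q^2(1-q)(1-s^2+2s\log s)}{F_{11}(\tau)\{1-F_{11}(\tau)\}}.$$

**Table 1.** The ratio $G_F/G_H$. Ranges follow from Theorem 1 and (4) and are rounded outward.

| $F_{11}(\tau)$ | $F_{12}(\tau)$ | Any hazards, any design | Constant hazards, any design | Constant hazards, no censoring |
|---|---|---|---|---|
| 0.0642 | 0.0292 | 0.997–1.005 | 0.998–1.003 | 1.001 |
| 0.19 | 0.55 | 0.71–1.97 | 0.87–1.32 | 1.08 |

At the risks of the cardiovascular trial, the two gains differ by less than half a percent, whatever the sample sizes and censoring. The choice of scale can matter for the bound when, as in the second row, both events are common.

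## 5 Discussion

In this work, we compared two ways of assuming that external controls resemble trial controls on the event of interest. Measured by precision, a shared subdistribution is not the weaker assumption in common designs. Where both assumptions hold, it never yields less than a fraction $\eta$ of the gain from a shared hazard.

These results do not make either assumption more plausible. The mechanistic argument of Su et al. (2025) for the cause-specific hazard stands, and Proposition 2 shows that a choice has to be made. With rare events, the choice has almost no effect on the efficiency bound. It does determine whether the gain rests on models for the event hazards.

We have assumed continuous event times and overlapping covariates, and we have not studied finite-sample behavior. Sharp constants for tied event times and for restricted mean times lost are left for future work.

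---

# Supplementary material

## S1 Notation and basic identities

Primes on functions denote time derivatives, which exist almost everywhere. Fix $x$ and $d$, omit $d$, and write $m=m[v]$. Then
$$(Sm)'=-vf_1,\qquad m'=-(v-m)\lambda_1+m\lambda_2,\qquad m(\tau)=0.\tag{S1}$$
Define
$$(Lv)(t)=\frac{v-m}{g}(t)+\int_0^t\frac{m'}g=\frac vg(t)-(Bv)(t),\tag{S2}$$
where the second equality is integration by parts. By (S1), the integrand of $Q(u,v)$ equals $\{u(v-m)f_1+m[u]\,Sm'\}/g$. Fubini's theorem then gives
$$Q(u,v)=\int uf_1\,Lv,\qquad 
Q(v)=\int\frac{v^2f_1}g-\int_{[0,\tau]}\frac{\big(\int_t^\tau vf_1\big)^2}{S(t)}\,d\nu(t).\tag{S3}$$

Tangent spaces are generated by paths along which the control hazards equal $\lambda_{dj}\{1+\varepsilon h_{dj}+o(\varepsilon)\}$ uniformly, with $h_{dj}$ bounded. The other factors of the likelihood vary freely. The hazards contribute the score $s_h=\sum_{d,j}I_d\int h_{dj}\,dM_{dj}$. Along such a path, the derivative of $f_{dj}$ at $\varepsilon=0$ is $k_{dj}f_{dj}$, where
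$$k_{dj}=h_{dj}-y_d,\qquad y_d(t)=\int_0^t(h_{d1}\lambda_{d1}+h_{d2}\lambda_{d2}).\tag{S4}$$
Another application of Fubini's theorem yields
$$\int vk_{d1}f_{d1}=\int\{(v-m_d[v])h_{d1}f_{d1}-m_d[v]h_{d2}f_{d2}\}=E(\Gamma_d[v]\,s_h\mid X).\tag{S5}$$

Given any bounded $h$, we call $f_{dj}(1+\varepsilon k_{dj})$ the *linear path*. Since $(S_dy_d)'=\sum_jk_{dj}f_{dj}$, its survival function is $S_d(1-\varepsilon y_d)$. It is therefore a valid path for small $\varepsilon$, and its score is $s_h$.

## S2 Proofs

### S2.1 Proof of Lemma 1

Let $\rho=\sup_{d,t,x}m_d[1]$. Then $\rho\le1-\inf_{d,x}S_d(\tau)<1$. Since $c/g_0=1-w$ and $c/g_1=w$,
$$|cB_0v|\le\rho(1-w)\sup|v|,\qquad |cB_1v|\le\rho w\sup|v|.$$
The right-hand side of (2) is thus a contraction in the supremum norm with constant $\rho$. The operators $B_d$ preserve nonnegativity, so a function with values in $[0,1]$ is mapped to one between $(1-\rho)w$ and $w+\rho(1-w)$. This proves the claims about $u^*$, which is measurable as a limit of the iterates.

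By (S2), equation (2) is equivalent to
$$L_0u^*=L_1(1-u^*).\tag{S6}$$

For any bounded $u$, we have $\varphi_u-\varphi_0=\alpha^{-1}\pi(\Gamma_0[u]-\Gamma_1[u])$. Along a path in $\mathcal P_F$, we have $k_{01}f_{01}=k_{11}f_{11}$, so this difference is orthogonal to $s_h$ by (S5). It is also orthogonal to the scores of the other likelihood factors. Hence every $\varphi_u$ is a gradient in $\mathcal P_F$.

It remains to show that $\varphi_{u^*}$ is a score. Its last term is a centered function of $(X,D)$. With $v_1=1-u^*$ and $v_0=u^*$, its first term is $s_h$ for
$$h_{d1}=\frac\pi\alpha\,\frac{v_d-m_d[v_d]}{g_d},\qquad h_{d2}=-\frac\pi\alpha\,\frac{m_d[v_d]}{g_d}.$$
By (S1), (S2) and (S4), $k_{d1}=\alpha^{-1}\pi L_dv_d$. Equation (S6) gives $k_{01}=k_{11}$, so the linear path stays in $\mathcal P_F$. Therefore $\varphi_{u^*}$ is the efficient influence function.

The three terms of $\varphi_u$ are orthogonal, so
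$$E\varphi_0^2-E\varphi_u^2=\alpha^{-2}E[\pi^2\{2Q_1(1,u)-Q_1(u)-Q_0(u)\}].$$
By (S3) and (S6), $Q_0(v,u^*)=Q_1(v,1-u^*)$ for all $v$. Thus $u^*$ maximizes the concave quadratic in braces, which proves (3).

In $\mathcal P_\tau$, the same argument shows that $\varphi_u$ is a gradient whenever $u$ is constant in time. Take $u=Q_1(1)/\{Q_0(1)+Q_1(1)\}$, $v_1=1-u$ and $v_0=u$. Then $\int k_{d1}f_{d1}=\alpha^{-1}\pi v_dQ_d(1)$ does not depend on $d$. The linear path stays in $\mathcal P_\tau$, and substitution gives $G_\tau$.

For completeness, in $\mathcal P_J$ replace $I_1/g_1$ in $\varphi_0$ by $(I_0+I_1)/(g_0+g_1)$. The result is a score of $\mathcal P_J$ and has the same inner product as $\varphi_0$ with every such score. Since $1/g_1-1/(g_0+g_1)=w/g_1$, its gain is $G_J$ in (1). ∎

### S2.2 Proof of Theorem 1

Fix $x$. As $P\in\mathcal P_J$, we drop the population index from $\lambda_j,\Lambda_j,f_j,F_j,S$ and $m$. Define
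$$(Kp)(s)=\int_s^\tau p(t)\exp\{\Lambda_2(s)-\Lambda_2(t)\}\lambda_1(t)\,dt,\qquad 
\langle p,q\rangle_j=\int\frac{pq\,f_j}c,$$
with associated seminorms $\|\cdot\|_j$. The function $Kp$ is the unique solution of $m'=-p\lambda_1+m\lambda_2$ with $m(\tau)=0$. By (S1), the map $u\mapsto p=u-m[u]$ is therefore a bijection of the bounded functions, with $m[u]=Kp$. In particular, $r=K(1-r)$.

Put $a=w(1-r)$ and $b=wr$. Using $1/g_0+1/g_1=1/c$ and $1/g_1=w/c$, we can rewrite (1) and (3) as
$$G_H=\|a\|_1^2,\qquad G_J=\|a\|_1^2+\|b\|_2^2,$$
$$G_F=\max_p\big\{2\langle p,a\rangle_1+2\langle Kp,b\rangle_2-\|p\|_1^2-\|Kp\|_2^2\big\}.\tag{S7}$$

The constant $\eta$ enters through the function $Z=(1-r)\exp(-\Lambda_1)$. By (S1),
$$Z'=-r\lambda_2\exp(-\Lambda_1)=-Z\,\frac{r\lambda_2}{1-r},\qquad \frac{Z(\tau)}{Z(0)}=\eta.\tag{S8}$$
Thus $Z$ is positive and nonincreasing. We need two inequalities, the first of Hardy type.

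**Lemma S1.** *For every bounded $p$,*

*(i) $\|p\|_1^2+\|Kp\|_2^2\le\eta^{-1}\|p\|_1^2$;*

*(ii) $|\langle Kp,b\rangle_2|\le(\eta^{-1}-1)\langle|p|,a\rangle_1$.*

*Proof.* (i) Let $m=Kp$, $u=p+m$ and $R(t)=\int_t^\tau(p^2f_1+m^2f_2)/c$. Differentiating $Sm^2=(Sm)^2/S$ gives
$$p^2f_1+m^2f_2=u^2f_1+(Sm^2)'.\tag{S9}$$
The Cauchy–Schwarz inequality gives $(Sm)^2(t)\le(Sr)(t)\int_t^\tau u^2f_1$. Since $c$ is nonincreasing, it follows that wherever $r(t)>0$,
$$c(t)R(t)\ge\int_t^\tau u^2f_1-(Sm^2)(t)\ge(Sm^2)(t)\,\frac{1-r(t)}{r(t)}.$$
Where $r=0$, also $m=0$. In both cases, (S8) yields $m^2f_2/c\le-RZ'/Z$. Therefore
$$-\Big(\frac RZ\Big)'=\frac1Z\Big(\frac{p^2f_1}c+\frac{m^2f_2}c+\frac{RZ'}Z\Big)\le\frac{p^2f_1}{c\,Z(\tau)}.$$
Integrating over $[0,\tau]$ gives $R(0)/Z(0)\le\|p\|_1^2/Z(\tau)$, which is (i).

(ii) We have $\exp(\Lambda_2)\,rf_2=-Z'$ and $\lambda_1\exp(-\Lambda_2)=(1-r)f_1/Z$. By Fubini's theorem,
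$$\langle Kp,b\rangle_2=\int\frac{p(1-r)f_1}{Z}(t)\left\{\int_0^t\frac{-Z'(s)}{g_1(s)}\,ds\right\}dt.$$
As $g_1$ is nonincreasing, the inner integral lies between $0$ and $\{Z(0)-Z(t)\}/g_1(t)$. The claim follows from $Z(0)/Z(t)\le\eta^{-1}$ and $(1-r)/g_1=a/c$. ∎

**The inequalities.** Take $p=\eta a$ in (S7). Since $Ka\ge0$ and $b\ge0$, part (i) gives
$$G_F\ge2\eta\|a\|_1^2-\eta\|a\|_1^2=\eta\,G_H.$$
By part (ii), the expression maximized in (S7) is at most $2\eta^{-1}\|p\|_1\|a\|_1-\|p\|_1^2$. This is at most $\eta^{-2}G_H$.

**Sharpness.** We use distributions without covariates and divide $[0,\tau]$ into four consecutive intervals. Fix $\theta\in(0,1)$ and $\beta\in(0,1-\theta)$. Competing events occur only in the first interval, with total probability $\beta$. Events of interest occur later, with total probability $\theta$. Then
$$\eta(1-\theta)=1-\frac\theta{1-\beta},$$
and $\eta$ takes every value in $(0,1)$ as $\beta$ varies. Both constructions below can be realized with piecewise constant hazards.

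*Upper constant.* Let events of interest have probability $\varepsilon$ in the second interval and $\theta-\varepsilon$ in the fourth. Let $g_1$ be a fixed constant. Let $g_0$ fall from a fixed initial value to $\varepsilon^2$ during the third interval and be constant elsewhere.

For $u$ the indicator of the second interval, (S3) gives $Q_d(u)=\varepsilon(1-\varepsilon)/g_d(0)$ and $Q_1(1,u)=\varepsilon(1-\theta)/g_1$. Maximizing (3) over multiples of $u$ yields
$$g_1^2G_F\ge\frac{c(0)\,\varepsilon(1-\theta)^2}{1-\varepsilon}.$$
On the second interval $r\ge(\theta-\varepsilon)/(1-\beta)$, and on the fourth $c\le\varepsilon^2$. Hence
$$g_1^2G_H=\int c(1-r)^2f_1\le c(0)\,\varepsilon\Big(1-\frac{\theta-\varepsilon}{1-\beta}\Big)^2+\varepsilon^2.$$
As $\varepsilon\to0$, we obtain $\liminf G_F/G_H\ge\eta^{-2}$.

*Lower constant.* Let $g_0\equiv\varepsilon^2$. Let $g_1$ fall from $1/2$ to $\varepsilon$ during the second interval and be constant elsewhere. Place all events of interest in the third interval. There, by (S2), $L_11$ equals the constant
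$$l=\frac1\varepsilon-2\theta-\Big(\frac1\varepsilon-2\Big)\frac\theta{1-\beta}=\frac{\eta(1-\theta)}\varepsilon+O(1).$$
For any $u$, put $U=\int uf_1$. By (S3), $Q_1(1,u)=lU$ and
$$Q_0(u)=\varepsilon^{-2}\Big(\int u^2f_1-U^2\Big)\ge\frac{(1-\theta)U^2}{\theta\varepsilon^2}.$$
Dropping $Q_1(u)$ from (3) gives $G_F\le l^2\varepsilon^2\theta/(1-\theta)$, which tends to $\eta^2\theta(1-\theta)$.

Integrating (S9) with $u=1$ over the third interval gives $\int(1-r)^2f_1=\theta-\theta^2/(1-\beta)=\eta\theta(1-\theta)$. Therefore $G_H=\eta\theta(1-\theta)/(1+\varepsilon)$, and $\limsup G_F/G_H\le\eta$. ∎

### S2.3 Proof of Theorem 2

Completing the square in (S7) and writing $p=a+q$ gives
$$G_J-G_F=\min_q\big\{\|q\|_1^2+\|Kq+Ka-b\|_2^2\big\}.$$
By Lemma S1(i) and the Cauchy–Schwarz inequality,
$$\|Ka-b\|_2\le(\eta^{-1}-1)^{1/2}\|q\|_1+\|Kq+Ka-b\|_2\le\eta^{-1/2}\big\{\|q\|_1^2+\|Kq+Ka-b\|_2^2\big\}^{1/2}.$$
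Together with the choice $q=0$, this shows that
$$\eta\,\|Ka-b\|_2^2\le G_J-G_F\le\|Ka-b\|_2^2.\tag{S10}$$

Since $r=K(1-r)$, we have $(Ka)(s)=\bar w(s)r(s)$. Here $\bar w(s)$ is the average of $w$ over $[s,\tau]$ with weight $(1-r)\lambda_1\exp(-\Lambda_2)$, and we set $\bar w=w$ where $r=0$. Hence
$$Ka-b=(\bar w/w-1)\,b.$$
The asserted inequality follows from $|\bar w/w-1|\le\delta$ and $\|b\|_2^2=G_J-G_H$.

For sharpness, fix the design and $s<t$. Let $\lambda_2$ and $\lambda_1$ be the indicators of disjoint subintervals of $[0,\tau]$ of length $\varepsilon$ containing $s$ and $t$, respectively. Then $\|b\|_2>0$, and $\eta\to1$ as $\varepsilon\to0$. By continuity of $w$, the ratio $\bar w/w$ tends to $w(t)/w(s)$ uniformly on the support of $f_2$. Thus (S10) gives
$$\frac{G_J-G_F}{G_J-G_H}\to\Big\{\frac{w(t)}{w(s)}-1\Big\}^2.$$
The best constant is therefore $\delta^2$. Finally, because $w>0$, we have $\delta\le1$ exactly when $w(t)\le2w(s)$ for all $s<t$. ∎

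### S2.4 Proofs of Corollary 1 and Propositions 1 and 2

*Corollary 1.* Hold the design and the RCT hazards fixed. In $\mathcal P_F$, the subdensity $f_{01}$ is then fixed, and (S3) shows that $Q_0(u)$ is nondecreasing in $S_0$. By (3), $G_F$ is nonincreasing in $S_0$. By (1), $G_H$ is nondecreasing in $S_0$.

Let $P^\circ\in\mathcal P_J$ have the given design and RCT hazards. If $S_0\le S_1$ under $P$ and $P'$, then $G_F(P')\ge G_F(P^\circ)$ and $G_H(P^\circ)\ge G_H(P)$. Both inequalities reverse if $S_0\ge S_1$. Apply Theorems 1 and 2 at $P^\circ$. ∎

*Proposition 1.* Assume $Q_1(1)>0$, since otherwise both gains vanish. Let $\mu$ be the probability measure with density proportional to $\{(1-r)^2f_1+r^2f_2\}/g_1$. Then
$$G_J=Q_1(1)\int w\,d\mu,\qquad G_\tau=Q_1(1)\Big/\int w^{-1}d\mu.$$
The claim is now Kantorovich's inequality. Explicitly, integrating $w+w_-w_+/w\le w_-+w_+$ and using the inequality of arithmetic and geometric means gives $4w_-w_+\int w\,d\mu\int w^{-1}d\mu\le(w_-+w_+)^2$. ∎

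*Proposition 2.* Let $q(t\mid x)$ be Lipschitz in $t$, uniformly in $x$, with $q(0\mid x)=0$. Take
$$h_{11}=h_{12}=0,\qquad h_{01}=q,\qquad h_{02}=(q'-q\lambda_{01})/\lambda_{02}.$$
Then $y_0=q$ in (S4), so $k_{01}=k_{11}=0$ and the linear path lies in $\mathcal P_F$.

Every $s_h$ with $h_{01}=h_{11}$ is a score of $\mathcal P_H$. Subtracting the cause 2 part of the score above shows that $I_0\int q\,dM_{01}$ belongs to the sum of the two tangent spaces. Such $q$ are dense among square-integrable integrands. Together with the scores of $\mathcal P_H$, these integrals therefore span a dense subspace of the unrestricted tangent space, which consists of all mean-zero functions in $L_2(P)$.

The influence function of a regular asymptotically linear estimator is a gradient. Its difference from $\varphi_0$ is thus orthogonal to both tangent spaces, and hence vanishes. ∎

### S2.5 Proof of Theorem 3

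Condition on the training folds, and put $v_1=1-\hat u$ and $v_0=\hat u$. We write $\lesssim$ for inequality up to constants determined by Assumptions 2 and 3. Applying (S1) to the estimated distribution gives
$$\hat\Gamma_d[v]=I_d\int\frac{v\,dN_1-\hat m_d[v]\,d(N_1+N_2)+Y\,d\hat m_d[v]}{\hat g_d}.\tag{S11}$$
In particular, $\hat\ell$ is uniformly bounded.

Let $R_d=S_d(\hat m_d[v_d]-m_d[v_d])$. Since $E(I_dY\mid X)=g_dS_d$ and $E(I_d\,dN_j\mid X)=g_df_{dj}\,dt$,
$$E(\hat\Gamma_d[v_d]\mid X)=\int\frac{g_d}{\hat g_d}\big\{v_df_{d1}+(S_d\hat m_d[v_d])'\big\}=\int\frac{g_d}{\hat g_d}\,dR_d.$$
We have $R_d(\tau)=0$. Both the true and the estimated distribution lie in $\mathcal P_F$, so $R_0(0)+R_1(0)=\hat F_{11}(\tau)-F_{11}(\tau)$. This gives the exact remainder
$$E(\hat\ell\mid X)-\pi F_{11}(\tau)=\sum_d\int\xi_d\,dR_d,\tag{S12}$$
where
$$\xi_1=\pi\Big(\frac{eS_1^c}{\hat e\hat S_1^c}-1\Big),\qquad 
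\xi_0=\frac{\hat\pi(1-\pi)S_0^c}{(1-\hat\pi)\hat S_0^c}-\pi.$$

Let $|v|\le1$. Both $\sup_t|\hat m_d[v]-m_d[v]|$ and $\sum_j\int|\hat\lambda_{dj}-\lambda_{dj}|$ are $\lesssim\sum_j\int|\hat f_{dj}-f_{dj}|$. By (S1), the same bound holds for the total variation of $\hat m_d[v]-m_d[v]$, and hence for that of $R_d$. Also $\|\sup_t|\xi_d|\|\lesssim\epsilon_d^g$. The Cauchy–Schwarz inequality in (S12) yields
$$|P(\hat\ell-\theta D)|\lesssim\epsilon_1^g\epsilon_1^f+\epsilon_0^g\epsilon_0^f.$$
Write $\mathbb P_n$ for the empirical mean, so that $\hat\theta-\theta=\mathbb P_n(\hat\ell-\theta D)/\mathbb P_nD$. Within each fold, the centered average of $\hat\ell-\theta D$ is $O_P(n^{-1/2})$ by Chebyshev's inequality. The first claim follows.

For the second, let $\epsilon(x)$ be the sum of the absolute values of the functions whose norms define the four errors. By (S2), $B_dv=m_d[v]/g_d-\int_0^tg_d^{-1}dm_d[v]$. The preceding bounds show that the true and estimated right-hand sides of (2), evaluated at $u^*$, differ by $\lesssim\epsilon(x)$. The estimated map is a contraction with constant bounded away from one, so $\sup_t|\hat u-u^*|\lesssim\epsilon(x)$.

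The total variation of $m_d[v]$ is $\lesssim\sup_t|v|$. Hence (S11) gives $|\hat\ell-\ell|\lesssim\epsilon(X)$, where $\ell=\alpha\varphi_{u^*}+\theta D$. Within each fold, the centered average of $\hat\ell-\ell$ is therefore $o_P(n^{-1/2})$. Since $\mathbb P_nD\to\alpha$ in probability, the expansion follows. ∎

### S2.6 Proof of Theorem 4

**Part (i).** We have $G_F\ge G_\tau>0$, so $V_F<V$. Integrating (S9) in population $d$ and using $g_d\le1$ gives $Q_d(v)\ge\{1-F_{d1}(\tau)\}\int v^2f_{d1}$. Hence $Q_1(1-u^*)+Q_0(u^*)>0$, and $V_F>0$.

Using the nuisance functions of $P$, define the bounded function
$$\psi=\theta(P)+\alpha^{-1}\pi(X)\big(\Gamma_1[1-u^*]+\Gamma_0[u^*]\big).$$
Apply (S12) with a compatible $P'\in\mathcal P_F$ as the true distribution and $P$ as the estimate. Then $\xi_0=\xi_1=0$, so $E_{P'}\psi=\theta(P')$. With $\hat\sigma$ the sample standard deviation of $\psi$, set
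$$\underline\theta_n=\mathbb P_n\psi-zn^{-1/2}\max(\hat\sigma,V_F^{1/2}).$$
Every sequence of compatible members of $\mathcal P_F$ has a subsequence along which the variance of $\psi$ converges, say to $\sigma^2\ge0$. Along it, $\hat\sigma\to\sigma$ in probability, and the Lindeberg theorem gives limiting coverage at least $\Phi(z)$. The limits are therefore honest. Under $P$, the variance of $\psi$ is $V_F$, which gives the stated probability.

With $u^*$ replaced by $0$, unbiasedness requires no transportability and the variance under $P$ is $V$. The same construction then proves the last sentence of (ii).

**Part (ii).** We show that small departures from $\mathcal P_H$ are mixtures of members of $\mathcal P_H$, and then transfer honesty to them.

*Step 1: a path that changes only the RCT.* Let $q_1$ and $q_2$ be bounded, with $q_1$ Lipschitz in $t$ uniformly in $x$ and $q_1(0\mid x)=0$. Let $P_\varepsilon$ be the compatible distribution with hazards $\lambda_{1j}^\varepsilon=\lambda_{1j}+\varepsilon q_j$ and $\lambda_{0j}^\varepsilon=\lambda_{0j}$. This path is differentiable in quadratic mean, with score
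$$s=I_1\sum_j\int\frac{q_j}{\lambda_{1j}}\,dM_{1j}.$$
By (S5), the derivative of $\theta$ is $\dot\theta=E(\alpha^{-1}\pi\Gamma_1[1]\,s)$. Scores of this form approximate $\alpha^{-1}\pi\Gamma_1[1]$ in $L_2(P)$. We may therefore take $\dot\theta>0$ with $\dot\theta/\|s\|$ arbitrarily close to $V^{1/2}$.

*Step 2: a two-point mixture.* Choose $\beta>0$ with $2\beta$ smaller than both $\kappa$ and the lower bound of the control hazards. Put $\omega_1=\varepsilon q_1/\beta$ and $\omega_0=0$. For $\sigma=\pm1$, define
$$\lambda_{d1}^{\sigma}=\lambda_{11}+\sigma\beta,\qquad 
\lambda_{d2}^{\sigma}=\lambda_{d1}^\varepsilon+\lambda_{d2}^\varepsilon-\lambda_{d1}^\sigma-\frac{\sigma\omega_d'}{1+\sigma\omega_d}.$$
The first hazard does not depend on $d$. The second equals $\lambda_{d2}-\sigma\beta+O(\varepsilon)$ uniformly. For small $\varepsilon$, all these hazards are positive and within $\kappa$ of those of $P$.

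Since $\omega_d(0)=0$, the corresponding survival functions are $S_d^\sigma=S_d^\varepsilon(1+\sigma\omega_d)$. Consequently,
$$\frac12\sum_\sigma S_d^\sigma=S_d^\varepsilon,\qquad 
\frac12\sum_\sigma f_{d1}^\sigma=S_d^\varepsilon(\lambda_{11}+\beta\omega_d)=f_{d1}^\varepsilon.$$
The cause 2 subdensities average to $f_{d2}^\varepsilon$ by subtraction. As censoring is unchanged, the two conditional laws of $O$ given $X$ average to that of $P_\varepsilon$.

*Step 3: transfer of honesty.* Partition the covariate space into $k$ cells of probability $1/k$, and give each cell an independent fair sign $\sigma$. Using the hazards of Step 2 in each cell defines a random member $P^*$ of the class in (ii). The parameter $\theta(P^*)$ has mean $\theta(P_\varepsilon)$ and variance at most $1/(\alpha^2k)$.

With probability at least $1-n^2/k$, the $n$ observations fall in different cells. On that event, their joint law, averaged over the signs, agrees with $P_\varepsilon^n$. Let $C_n$ be the infimum of the coverage over the class. Chebyshev's inequality gives
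$$\mathrm{pr}_{P_\varepsilon}\{\underline\theta_n\le\theta(P_\varepsilon)+n^{-1}\}\ge C_n-\frac{n^2}k-\frac{n^2}{\alpha^2k}.$$
Letting $k\to\infty$ shows that the left-hand side is at least $C_n$.

*Step 4: the power bound.* Take $\Delta'>\Delta$ and $\varepsilon_n=-\Delta'/(\dot\theta n^{1/2})$. For large $n$, we have $\theta(P_{\varepsilon_n})+n^{-1}<\theta-\Delta n^{-1/2}$. By Step 3,
$$\limsup_n\mathrm{pr}_{P_{\varepsilon_n}}\{\underline\theta_n>\theta-\Delta n^{-1/2}\}\le1-\Phi(z).$$
We use the following consequence of local asymptotic normality and the Neyman–Pearson lemma (van der Vaart, 1998, Chapters 7 and 15). Along a path that is differentiable in quadratic mean with score $s$, events with probability at most $1-\Phi(z)+o(1)$ under $P_{h/\sqrt n}^n$ have probability at most $\Phi(|h|\,\|s\|-z)+o(1)$ under $P^n$. Hence
$$\limsup_n\mathrm{pr}_P\{\underline\theta_n>\theta-\Delta n^{-1/2}\}\le\Phi(\Delta'\|s\|/\dot\theta-z).$$
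Letting $\Delta'\downarrow\Delta$ and $\dot\theta/\|s\|\to V^{1/2}$ completes the proof. ∎
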